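\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{palatino}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{conjecture}[theorem]{Conjecture}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\Hy}{\mathcal{H}}
\newcommand{\St}{\mathcal{S}}
\newcommand{\Dc}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{On the hypergraphs that maximize the entropy of the number of vertices with zero in-degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Paint the sides of $m$ independent fair $r$-sided dice with $n$ colours, using no colour twice on a die, and let $X$ count the colours that show after a roll. Pelekis asked which colouring maximizes the Shannon entropy of $X$. For fixed $r$ and sufficiently large $n$ we find the maximizer exactly, and prove that it is unique, provided that $m\ge rn\ln 2$, or that $r\le4$ and $m\ge n$. It puts the same $r-1$ colours on every die. For $m=n$ and each fixed $r\ge5$ we determine the maximum up to an error $O(1/n)$. In this case all but boundedly many colours of a maximizer fall into groups of an explicit size $D$, each group painted on its own $D$ dice. In particular, the conjecture that the colours should be spread evenly fails for every $r\ge2$.
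\end{abstract}

\noindent\emph{Keywords}: Shannon entropy; randomly oriented hypergraphs; extremal hypergraphs

\section{Prologue and main results}

Let $m\ge n>r\ge2$. You have to paint $m$ fair dice, each with $r$ sides, from a palette of $n$ colours, and the sides of any one die must get different colours. The dice are then rolled independently and the colours on top are counted. Which painting makes the count hardest to predict?

Unpredictability is measured by the Shannon entropy $H(X)=-\sum_j\Pb[X=j]\log\Pb[X=j]$. Here $\log$ has base $2$, and $\ln$ denotes the natural logarithm. Entropy is controlled by variance through the following inequality (see \cite{Massey,CoverThomas}).

\begin{theorem}[Massey]\label{massey}
Every integer-valued $X$ of finite variance satisfies
\[ H(X)\le\tfrac12\log\big(2\pi e(\Var(X)+1/12)\big). \]
\end{theorem}

Regard colours as vertices and dice as edges. A painting is then a member $\Hy$ of the class $\Dc_{n,m,r}$ of $r$-uniform hypergraphs with $n$ vertices and $m$ edges, where repeated edges and isolated vertices are allowed. A roll orients each edge towards a uniformly random vertex of that edge. The count $X_\Hy$ is the number of vertices of positive in-degree.

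\begin{problem}[Pelekis \cite{Pelekis}]\label{problem}
Which $\Hy\in\Dc_{n,m,r}$ maximize $H(X_\Hy)$?
\end{problem}

We call such hypergraphs \emph{maximizers}. Pelekis proved that $\Var(X_\Hy)\le n/4$ and deduced that $H(X_\Hy)\le\frac12\log(\pi en)$. He showed that the cycle comes within $3/2+o(1)$ of this bound. He conjectured that the degrees of a maximizer differ by at most one, and that for $m=n$ the cycle and its $r$-uniform circular analogues are maximizers.

Daly \cite{Daly} has since shown that binomial distributions maximize entropy among sums of negatively related indicators with given mean and support. Such a bound does not involve $m$ or $r$, and does not single out a hypergraph. For identically distributed dice, the law of the count is described by the local limit theorem of Hwang and Janson \cite{HJ}. For coins, the analogous problem about the median is studied in \cite{PS}.

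We solve Problem~\ref{problem} exactly in a wide range. Throughout, $r$ is fixed, and implied constants may depend on it. Put
\[ q=1-\frac1r,\qquad f(d)=q^d(1-q^d),\qquad g(d)=q^{2d}-\Big(1-\frac2r\Big)^d . \]
Let $d_*$ be the least positive integer with $q^{d_*}+q^{d_*+1}<1$. This is the integer at which $f$ is largest, and $d_*-1<r\ln2$. Write $\ell(i)=f(d_*)-f(d_*+i)$.

A \emph{star} is a hypergraph in which some $r-1$ vertices belong to every edge. The other $N=n-r+1$ vertices are its \emph{leaves}, and their degrees determine it. Let $t=m-d_*N$. We denote by $\St_{n,m,r}$ the star whose leaves have degree $d_*$, with the following exceptions:
\begin{itemize}
\item if $t<0$, then $|t|$ leaves have degree $d_*-1$;
\item if $t>0$ and $t\ell(1)\le\ell(t)$, then $t$ leaves have degree $d_*+1$;
\item if $t>0$ and $t\ell(1)>\ell(t)$, then one leaf has degree $d_*+t$.
\end{itemize}
Since $\ell$ is bounded, the second case occurs for finitely many $t$ only.

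\begin{theorem}\label{exact}
For every $r\ge2$ there is $n_0$ such that, whenever $n\ge n_0$ and $m\ge\max\{1,d_*-1\}\,n$, the star $\St_{n,m,r}$ is the unique maximizer in $\Dc_{n,m,r}$, up to isomorphism.
\end{theorem}

For $r\le4$ we have $d_*\le2$, so all $m\ge n$ are covered. For coins, one starts from an ordinary star. If there are at most three spare edges, they double distinct edges of the star. If there are four or more, they are all parallel to a single edge. The maximum is $\frac12\log(\pi en)-\frac12+O(1/n)$. The cycle has variance $n/16$ and falls short by $1+o(1)$ bits, contrary to the comparison made before Theorem~1.5 in \cite{Pelekis}.

When $m=n$ and $r\ge5$ a different structure appears. Given a set $K$ of vertices, a \emph{$(j,d)$-petal} is a set $P$ of $j$ vertices outside $K$ such that exactly $d$ edges meet $P$, and each of these edges $E$ satisfies $E\setminus K=P$. Define
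\[ \nu(d)=f(d)-(d-1)g(d)=q^d-dq^{2d}+(d-1)\Big(1-\frac2r\Big)^d . \]

\begin{theorem}\label{square}
Fix $r\ge5$. The function $\nu$ attains its maximum over the positive integers at a single point $D$, and $D<r$. For all $n>r$ and all $\Hy\in\Dc_{n,n,r}$ we have $\Var(X_\Hy)\le\nu(D)n$. Moreover,
\[ \max_{\Hy\in\Dc_{n,n,r}}H(X_\Hy)=\tfrac12\log\big(2\pi e\,\nu(D)\,n\big)+O(1/n), \]
and every maximizer has a set $K$ of $O(1)$ vertices with respect to which all but $O(1)$ vertices lie in $(D,D)$-petals.
\end{theorem}

For six-sided dice, $D=2$ and $\nu(D)=113/648$: almost all colours come in pairs, and each pair is painted on two dice. As $r\to\infty$, the function $\nu(\xi r)$ tends to $e^{-\xi}-(1+\xi^2)e^{-2\xi}$ uniformly on $[0,1]$, so $D/r\to0.415\ldots$ and $\nu(D)\to0.149\ldots$.

In both theorems a maximizer has vertices of bounded degree as well as a vertex whose degree grows with $n$. Hence the conjectures of \cite{Pelekis} quoted above are false for every $r\ge2$.

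The upper bounds come from distributing the variance over the edges and bounding the share of a single edge. Section~\ref{sec:exact} develops this method and proves Theorem~\ref{exact}. Section~\ref{sec:square} proves Theorem~\ref{square}. The range $n<m<(d_*-1)n$, which is non-empty only for $r\ge5$, is left open and is the subject of Section~\ref{sec:conj}.

\section{Proof of Theorem~\ref{exact}}\label{sec:exact}

The first three lemmas will be used for both theorems. Let $\Hy$ have vertex set $V$ and degrees $d_v$. Call a vertex \emph{empty} if its in-degree is zero, and let $I_v$ indicate that $v$ is empty. For $U\subseteq V$ put $Z_U=\sum_{v\in U}I_v$. Then $Z=Z_V=n-X_\Hy$ has the same entropy and variance as $X_\Hy$. Set
\[ R=r-1,\qquad \tau=1-1/R,\qquad \rho=1-1/R^2, \]
so that $q\tau=q^2\rho=1-2/r$. We use the convention $0^0=1$. If distinct vertices $v,v'$ lie in $c$ common edges, then, as computed in \cite{Pelekis},
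\begin{equation}\label{cov}
\Var(I_v)=f(d_v),\qquad \Cov(I_v,I_{v'})=-q^{d_v+d_{v'}}(1-\rho^c)\le0 .
\end{equation}
Indeed, both are empty with probability $q^{d_v+d_{v'}-2c}(1-2/r)^c$. For integers $d\ge1$ define
\[ \psi(d)=\frac{1-\rho^d}{d},\qquad w(d)=q^d\sqrt{\psi(d)},\qquad z(d)=d\,w(d),\qquad u(d)=q^d(1-\tau^d). \]
Thus $g(d)=d\,w(d)^2$, $u=f+g$ and $\nu=u-z^2$.

\begin{lemma}\label{basic}
The function $\psi$ is strictly decreasing and log-convex. We have $w(d)\le q^d/R$ and $\tau\le w(d+1)/w(d)<q$. If $r\ge3$, then $f/z$ and $u/z$ are strictly decreasing.
\end{lemma}
\begin{proof}
The formula $\psi(d)=\int_\rho^1y^{d-1}dy$ gives log-convexity and $\rho\le\psi(d+1)/\psi(d)<1$. Since $\psi(1)=R^{-2}$ and $q\rho=\tau$, the bounds on $w$ follow. The squares of $f/z$ and $u/z$ equal
\[ \frac{1-y^d}{d}\cdot\frac{1-y^d}{1-\rho^d} \]
with $y=q$ and $y=\tau$ respectively. The first factor is strictly decreasing. The second is proportional to $\sum_{i<d}y^i/\sum_{i<d}\rho^i$, which is non-increasing because $\tau<q\le\rho$ for $r\ge3$.
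\end{proof}

A \emph{list} is a finite, possibly empty, multiset of positive integers. Given $a>0$ and $b\ge0$, define the \emph{slack} of a list $(d_i)$ as
\[ \Lambda=b-\sum_i\frac{f(d_i)-a}{d_i}+2\sum_{i<j}w(d_i)w(d_j). \]
The pair $(a,b)$ is \emph{admissible} if every list has $\Lambda\ge0$. Lists with $\Lambda=0$ are \emph{tight}. We apply these terms to a set of non-isolated vertices through its list of degrees.

\begin{lemma}\label{stability}
Fix an admissible pair $(a,b)$ and let $\Hy\in\Dc_{n,m,r}$.
\begin{enumerate}
\item[(i)] If $U\subseteq V$ and $U^+$ is the set of non-isolated vertices of $U$, then
\[ \Var(Z_U)\le a|U^+|+bm-\sum_E\Lambda(E\cap U). \]
\item[(ii)] Suppose that $\Var(Z)\ge an+bm-O(1)$. Then there is a set $K$ of $O(1)$ vertices, outside which all degrees are $O(1)$, such that $E\setminus K$ is tight for all but $O(1)$ edges $E$, and all but $O(1)$ vertices lie in tight petals.
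\end{enumerate}
\end{lemma}
\begin{proof}
If $v,v'$ share $c\ge1$ edges, then \eqref{cov} and the monotonicity of $\psi$ give
\begin{equation}\label{twins}
-\Cov(I_v,I_{v'})=c\,q^{d_v+d_{v'}}\psi(c)\ge c\,w(d_v)w(d_{v'}).
\end{equation}
Equality holds only if $v$ and $v'$ lie in exactly the same edges. Splitting $f(d_v)-a$ equally among the edges at $v$, and the right side of \eqref{twins} among the $c$ common edges, gives (i).

For (ii), choose $L$ with $f(d)\le a/2$ for $d>L$. Let $K$ consist of the vertices of degree greater than $L$, and put $U=V\setminus K$. By \eqref{cov}, $\Var(Z)\le\Var(Z_U)+a|K|/2$. So (i) shows that $|K|$ and the number of isolated vertices are $O(1)$.

The total slack, and the total loss in \eqref{twins} over pairs in $U$, are also $O(1)$. Degrees in $U$ are at most $L$, so each non-zero slack or loss is bounded below by a positive constant. Hence there are $O(1)$ non-tight sets $E\cap U$, and $O(1)$ pairs in $U$ for which \eqref{twins} is strict. Let $v\in U^+$ belong to no such set or pair. All neighbours of $v$ in $U$ lie in exactly the same edges as $v$, so together with $v$ they form a tight petal.
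\end{proof}

To pass from variance to entropy we use the classical saddle-point approximation (see \cite{Daniels}).

\begin{lemma}\label{entropy}
Fix finitely many distributions on $\mathbb Z$, each with a finite support that contains two consecutive integers. Let $S$ be a sum of $M$ independent variables with distributions from this family, and let $\sigma^2=\Var(S)$. Let $Y$ be integer-valued and independent of $S$, with $0\le Y\le\log^3M$. Then, uniformly as $M\to\infty$,
\begin{align}
H(S)&=\tfrac12\log(2\pi e\sigma^2)+O(1/M),\label{ent1}\\
H(S+Y)&=H(S)+\frac{\Var(Y)}{2\sigma^2\ln2}+o(1/M).\label{ent2}
\end{align}
\end{lemma}
\begin{proof}
Let $p(j)=\Pb[S=j]$, $\mu=\E S$ and $\kappa(\theta)=\ln\E e^{\theta S}$. For $|\theta|\le1$, the derivative $\kappa''$ has order $M$, and each higher derivative is $O(M)$. For $|j-\mu|\le2\sqrt M\log M$ define $\theta_j$ by $\kappa'(\theta_j)=j$. Then $\theta_j=(j-\mu)/\sigma^2+O((j-\mu)^2/M^2)$.

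Tilt the law of $S$ by $e^{\theta_jS}$. The characteristic function of $S-j$ then has modulus at most $e^{-cMs^2}$ for $|s|\le\pi$, where $c>0$ is a constant. For $|s|\le M^{-2/5}$ it equals
\[ e^{-\kappa''(\theta_j)s^2/2}\big(1-\mathrm{i}\kappa'''(\theta_j)s^3/6+O(Ms^4+M^2s^6)\big). \]
The odd term integrates to zero, so Fourier inversion gives
\[ p(j)=\frac{e^{\kappa(\theta_j)-j\theta_j}}{\sqrt{2\pi\kappa''(\theta_j)}}\,\big(1+O(1/M)\big). \]
The exponent has derivative $-\theta_j$ in $j$. Call $j$ \emph{central} if $|j-\mu|\le\sqrt M\log M$, and let $\phi$ be the normal density with mean $\mu$ and variance $\sigma^2$. For central $j$ and integers $0\le y\le\log^3M$ we obtain
\[ \frac{p(j)}{\phi(j)}=1+O\Big(\frac{1+|j-\mu|^3/\sigma^3}{\sqrt M}\Big),\qquad \frac{p(j-y)}{p(j)}=1+\frac{y(j-\mu)}{\sigma^2}+O(M^{-0.9}). \]
By Hoeffding's inequality, $p(\cdot-y)$ gives the non-central $j$ a mass smaller than any power of $1/M$. The same is true of $\phi$.

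Now $\frac12\ln(2\pi e\sigma^2)-H(S)\ln2=\sum_jp(j)\ln(p(j)/\phi(j))$. For central $j$, bound the summand by $p-\phi+(p-\phi)^2/\phi$. For the other $j$ in the support, use $\ln(1/\phi(j))=O(M)$. Since $\sum_j\phi(j)=1+O(1/M)$, the sum is at most $O(1/M)$. Together with Theorem~\ref{massey}, this proves \eqref{ent1}.

Next, $H(S+Y)-H(S)$ is the mutual information of $Y$ and $S+Y$. Multiplied by $\ln2$, it equals
\[ \sum_j\E\Big[p(j-Y)\ln\frac{p(j-Y)}{\E\,p(j-Y)}\Big]. \]
The $j$th term lies between $0$ and $-\sum_yp(j-y)\Pb[Y=y]\ln\Pb[Y=y]$, so non-central $j$ contribute $o(1/M)$. For central $j$, put $\eta=p(j-Y)/p(j)-1$. By Taylor's theorem the term is
\[ p(j)\Big(\tfrac12\Var(\eta)+O(\max|\eta|^3)\Big)=p(j)\Big(\frac{(j-\mu)^2\Var(Y)}{2\sigma^4}+o(1/M)\Big). \]
Summing over $j$ gives \eqref{ent2}.
\end{proof}

Call a vertex \emph{huge} if its degree exceeds $\log^2n$. The probability that some huge vertex is empty is at most $nq^{\log^2n}$. Omitting huge vertices from $Z$ therefore changes its variance and, by Fano's inequality, its entropy by $o(1/n)$.

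We now turn to stars. We have
\begin{align}
f(d+1)-f(d)&=r^{-1}q^d(q^d+q^{d+1}-1),\label{df}\\
f(d+1)-2f(d)+f(d-1)&=r^{-2}q^{d-1}\big(1-q^{d-1}(1+q)^2\big).\label{ddf}
\end{align}
Neither expression vanishes, because $r$ is coprime to $r-1$ and to $2r-1$. Thus $f$ is strictly increasing and strictly concave on $\{0,\dots,d_*\}$, and strictly decreasing afterwards. Also $d_*\le R$, since $q^R\le1/2$.

\begin{lemma}\label{pairs}
The pair $(f(d_*),0)$ is admissible, and its tight lists are the empty list and $(d_*)$. If $r\ge3$, then the pair
\[ b=f(d_*)-f(d_*-1),\qquad a=f(d_*)-bd_* \]
is admissible, and its tight lists are $(d_*-1)$ and $(d_*)$.
\end{lemma}
\begin{proof}
The first claim is immediate. For the second, note that $d_*\ge2$ and $b>0$. Strict concavity gives $a>0$, and $f(d)<a+bd$ for $d<d_*-1$. For $d>d_*$ we have
\[ f(d)-a\le(f(d_*)-a)\frac{z(d)}{z(d_*)}=bd\,\frac{w(d)}{w(d_*)}. \]
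If $z(d)\ge z(d_*)$, this holds because $f(d)<f(d_*)$. Otherwise it holds because $f/z$ decreases and $a>0$. This settles lists with at most one entry. It also shows that $(f(d_i)-a)/d_i\le by_i$ for every entry of every list, where $y_i=\min\{1,w(d_i)/w(d_*)\}$.

By \eqref{df} and $q^{d_*}+q^{d_*+1}<1$,
\[ b<\frac{q^{d_*-1}}r\big(q^{d_*-1}-q^{d_*+1}\big)=\frac{q^{2d_*}}{R^2}\Big(2-\frac1r\Big)\le\frac{q^{2d_*}}{R^2}\Big(2-\frac{d_*-1}{R^2}\Big)\le2w(d_*)^2 . \]
The last step is Bernoulli's inequality inside the integral for $\psi$. So a list with two or more entries has $\Lambda>b\,(1-\sum_iy_i+\sum_{i<j}y_iy_j)$. By Bonferroni's inequality this is at least $b\prod_i(1-y_i)\ge0$.
\end{proof}

\begin{lemma}\label{partition}
Let $t\ge0$ and $\Theta(t)=\min\{t\ell(1),\ell(t)\}$. If integers $i_v\ge-d_*$ have sum at least $t$, then $\sum_v\ell(i_v)\ge\Theta(t)$. In case of equality, the non-zero $i_v$ are $t$ ones when $t\ell(1)\le\ell(t)$, and a single $t$ otherwise.
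\end{lemma}
\begin{proof}
The function $\ell$ is positive away from $0$ and strictly increasing on the non-negative integers. So we may assume that the $i_v$ are non-negative with sum $t$, and that $t\ge2$. By \eqref{ddf}, the increments of $\ell$ strictly increase up to some point and strictly decrease afterwards. Hence their running averages $\ell(i)/i$, once they fail to increase, strictly decrease at all later steps. It follows that $\ell(i)/i>\Theta(t)/t$ for $1<i<t$.

It remains to exclude $\ell(t)=t\ell(1)$. In lowest terms $f(d)$ has denominator $r^{2d}$. So $\ell(t)$ has denominator $r^{2d_*+2t}$, whereas that of $t\ell(1)$ divides $r^{2d_*+2}$.
\end{proof}

When $t$ is large, some competitors differ from the star in entropy by far less than the error term in \eqref{ent2}. They need a separate comparison.

\begin{lemma}\label{kernel}
Consider the hypergraphs consisting of an $r$-set $K$, of $T$ copies of the edge $K$, and of $M$ further vertices of degree $d_*$, no two of which share an edge. If $M$ and $T$ both exceed a constant depending on $r$, then the star is the only one of maximum entropy among them.
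\end{lemma}
\begin{proof}
Let $M,T\to\infty$, with no relation between them. We measure entropy in nats and write $h(y)=-y\ln y$, $\varepsilon=q^T$ and $x=q^{d_*}$. The number $S$ of empty vertices outside $K$ is binomial with parameters $M$ and $x$. Let $p$ be its law and $\sigma^2=Mx(1-x)$.

For $v\in K$ let $e_v=d_v-T$. Let $v_0$ minimize $e_v$, and put $e_0=e_{v_0}$. The star is the case $e_0=0$. Each of the $d_*M$ edges different from $K$ omits exactly one vertex of $K$, so $e_v\ge M/2$ for $v\ne v_0$.

We first treat the values of $Z$ above $M$. Two vertices of $K$ are both empty with probability $O(\varepsilon^2q^{M/2})$. Hence
\[ \beta:=\Pb[Z>M]=\varepsilon x^M\sum_{v\in K}\tau^{e_v}+O(\varepsilon^2q^{M/2}). \]
There are at most $r$ such values, and their contribution to $H(Z)$ is
\begin{equation}\label{top}
h(\beta)+O(\beta)=\varepsilon\ln(1/\varepsilon)\,x^M\sum_{v\in K}\tau^{e_v}+o(\varepsilon/M).
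\end{equation}
The sum $\sum_v\tau^{e_v}$ is at least $1$ if $e_0=0$, and at most $\tau+o(1)<1$ otherwise.

For the values $j\le M$, let $Z_0=S+I_{v_0}$. Both $\Pb[Z=j]$ and $\Pb[Z_0=j]$ are at least $(1-r\varepsilon)p(j)\ge e^{-O(M)}$, and $|h'|=O(M)$ in this range. As $\Pb[Z\ne Z_0]=O(\varepsilon q^{M/2})$, we may replace $Z$ by $Z_0$ at a cost $o(\varepsilon/M)$. Let $\tilde S$, with law $\tilde p$, be $S$ conditioned on $v_0$ being empty. It is a sum of independent indicators with means at most $x$, so it is stochastically dominated by $S$. Moreover,
\[ \Pb[Z_0=j]=p(j)+\varepsilon q^{e_0}\big(\tilde p(j-1)-\tilde p(j)\big). \]
Define a non-decreasing function $J$ by
\[ J(j)=\ln\frac{p(j)}{p(j+1)}=\ln\frac{j+1}{Mx}-\ln\frac{M-j}{M(1-x)}\quad(j<M),\qquad J(M)=J(M-1). \]
We apply $0\le h(p)+h'(p)(y-p)-h(y)\le(y-p)^2/p$ and sum by parts. This yields
\begin{equation}\label{bulk}
\sum_{j\le M}h(\Pb[Z_0=j])=H(S)+\varepsilon q^{e_0}\big(\E J(\tilde S)+O(Mx^M)\big)-Q,
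\end{equation}
where $Q\ge0$. When $e_0=0$ we have $\tilde p=p$, and
\[ Q\le\varepsilon^2\,\E\Big(\frac{S(1-x)}{(M-S+1)x}-1\Big)^2=O(\varepsilon^2/M). \]
A second-order expansion around $Mx$, with Hoeffding's inequality for the tails, gives
\[ \E J(\tilde S)\le\E J(S)=\frac1{Mx}-\frac{1-x}{2Mx}+\frac{x}{2M(1-x)}+o(1/M)=\frac{1+o(1)}{2\sigma^2}. \]
By \eqref{top} and \eqref{bulk}, the entropy of the star exceeds that of any competitor with $e_0\ge1$ by at least $\varepsilon(1-q-o(1))/(2\sigma^2)>0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Suppose that along a sequence with $n\to\infty$ there are maximizers $\Hy$ not isomorphic to $\St=\St_{n,m,r}$. Passing to a subsequence, we may assume that $t<0$ throughout, or that $t\ge0$ is constant, or that $t\to\infty$. If $t\ge0$, take the first pair $(a,b)$ of Lemma~\ref{pairs} and put $\Theta=\Theta(t)<a$. If $t<0$, then $r\ge3$; take the second pair and put $\Theta=0$. In all cases $an+bm$ has order $n$.

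The leaves of $\St$ are empty independently, and its other vertices are huge. Thus
\[ \Var(X_\St)=aN+bm-\Theta+o(1). \]
Applying \eqref{ent1} to the leaves of degree $d_*-1$ or $d_*$ gives $H(X_\St)\ge\frac12\log(2\pi e(an+bm))-O(1/n)$. Since $\Hy$ is a maximizer, Theorem~\ref{massey} implies $\Var(X_\Hy)\ge an+bm-O(1)$.

Let $K$ be given by Lemma~\ref{stability}(ii). All but $O(1)$ vertices of $\Hy$ form $(1,d_*)$-petals or, when $t<0$, $(1,d_*-1)$-petals. When $t<0$ these petals also account for all but $O(1)$ edges. Therefore the number of petals of either degree is within $O(1)$ of the number of leaves of $\St$ of that degree.

Only $O(\log^2n)$ petals share an edge with a non-huge vertex of $K$. So we can select petals of $\Hy$ and leaves of $\St$, with the same list of degrees and $n-O(\log^2n)$ in number, all of whose neighbours are huge. In either hypergraph let $S$ count the empty selected vertices, and let $Y$ count the other empty vertices that are not huge. Then $S$ and $Y$ are independent, and $S$ has the same law in both hypergraphs. By \eqref{ent2} and $H(X_\Hy)\ge H(X_\St)$,
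\[ \Var(X_\Hy)\ge\Var(X_\St)-o(1). \]

Pass to a further subsequence along which $|K|$ is constant and the degree of each vertex of $K$ is constant or tends to infinity. Let $U$ be obtained from $V$ by deleting the vertices of the latter kind. Degrees in $U$ are bounded. Hence some edge of a petal avoids $K\cap U$, and so $|U|\le N$. Since $f(d)\to0$ as $d\to\infty$, \eqref{cov} gives
\begin{equation}\label{near}
\Var(Z_U)\ge\Var(X_\Hy)-o(1)\ge aN+bm-\Theta-o(1).
\end{equation}

Suppose that $t<0$. The slacks $\Lambda(E\cap U)$ take finitely many values. For large $n$, Lemma~\ref{stability}(i) and \eqref{near} therefore force $|U^+|=N$, and every $E\cap U$ is tight. So $\Hy$ is a star whose leaves have degree $d_*-1$ or $d_*$. This means that $\Hy\cong\St$, a contradiction.

Suppose that $t\ge0$. Then \eqref{near} reads
\[ a(N-|U|)+\sum_{v\in U}\ell(d_v-d_*)+\sum_{v\ne v'\in U}|\Cov(I_v,I_{v'})|\le\Theta+o(1). \]
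The left side is a sum of terms from a fixed finite set of non-negative numbers. It takes finitely many values below $a+1$, and so it is eventually at most $\lim\Theta$. Note also that if $|U|=N$, then every edge meets $U$, whence $\sum_{v\in U}(d_v-d_*)\ge t$.

If $t$ is constant, then $\Theta<a$ forces $|U|=N$. By Lemma~\ref{partition}, the degrees in $U$ are those of the leaves of $\St$, and all the covariances vanish. Thus $\Hy\cong\St$.

If $t\to\infty$, then $\lim\Theta=a$. The sum $\sum_{v\in U}(d_v-d_*)$ is bounded, so $|U|<N$. It follows that $|U|=N-1$, that all degrees in $U$ equal $d_*$, and that no two vertices of $U$ share an edge. Both $\Hy$ and $\St$ are now as in Lemma~\ref{kernel}, with $M=N-1$ and $T=t+d_*$. Again $\Hy\cong\St$, and the proof is complete.
\end{proof}

\section{Proof of Theorem~\ref{square}}\label{sec:square}

In this section $r\ge5$. The theorem rests on the following inequality for a single edge. For some $r$ it follows by completing a square. For the others we also use the fact that the number of entries of a list is an integer.

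\begin{lemma}\label{key}
There are a positive integer $D<r$ and an admissible pair $(a,b)$ whose only tight list consists of $D$ copies of $D$.
\end{lemma}
\begin{proof}
Let $d_0\le R$ be the least integer with $\tau^{d_0}\le1/2$. Since
\[ u(d+1)-u(d)=q^d(2\tau^d-1)/r, \]
the function $u$ increases up to $d_0$ and is non-increasing afterwards. By Lemma~\ref{basic}, $z$ also increases strictly up to $d_0$. For $\lambda>0$ put $F_\lambda=u-\lambda z=u\cdot(1-\lambda z/u)$. The last factor is strictly decreasing, so for every $a>0$,
\begin{equation}\label{tail}
d'>d\ge d_0\ \text{ and }\ F_\lambda(d)\le a\quad\Longrightarrow\quad F_\lambda(d')<a .
\end{equation}
Let $\chi=\sqrt\psi$ and
\[ G(d)=q^{-d}\big(a-F_\lambda(d)\big)=aq^{-d}-1+\tau^d+\lambda d\chi(d). \]
The function $\chi$ is convex and decreasing. Hence the second difference of $d\chi(d)$ at any $l\ge2$ is at least
\[ \chi(l+1)-\chi(l-1)\ge-2\big(\chi(1)-\chi(2)\big)=-\frac2R\Big(1-\sqrt{1-\tfrac1{2R^2}}\Big)\ge-\frac{0.51}{R^3}. \]
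Consequently
\begin{equation}\label{convex}
G(l+1)-2G(l)+G(l-1)\ge R^{-2}\big(\tau^{l-1}-0.51\lambda/R\big)\qquad(l\ge2).
\end{equation}
Take $0<\lambda<1$ and $a=\max_dF_\lambda(d)$. This is positive, since $F_\lambda(1)=(1-\lambda)/r$. By \eqref{convex}, $G$ is strictly convex on $\{1,\dots,d_0\}$. In view of \eqref{tail}, the maximum $a$ is attained at one point, or at two consecutive points, of this set and nowhere else.

\emph{The choice of $\lambda$.} We claim that $\lambda$ can be chosen so that one of the following holds.
\begin{enumerate}
\item[(A)] The maximum is attained at a single point $D$, and $\lambda=2z(D)$.
\item[(B)] We have $r\ge7$, the maximum is attained at $k$ and $k+1$, and $z(k)\le\lambda/2\le z(k+1)$.
\end{enumerate}
For $r=5,6$ take $\lambda=2z(2)$. To three decimals, the values of $F_\lambda$ at $1,2,3$ are $0.074$, $0.082$, $0.062$ when $r=5$, and $0.075$, $0.099$, $0.095$ when $r=6$. Applying \eqref{convex} and \eqref{tail} with $a=F_\lambda(2)$ shows that (A) holds with $D=2$.

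For $r\ge7$ we have
\begin{equation}\label{zmax}
0<z(d)\le dq^d/R\le q^R\le(6/7)^6<2/5 .
\end{equation}
Let $\lambda$ minimize the convex function $\lambda^2/4+\max_{d\le d_0}F_\lambda(d)$ on $[0,1]$. Its one-sided derivatives have the form $\lambda/2-z(d)$, where $d$ attains the maximum. So $\lambda$ is an interior point, and the signs of the two derivatives give (A) or (B).

\emph{Completing the square.} In case (A) let $\delta=0$. In case (B) let $D\in\{k,k+1\}$ minimize $|z(D)-\lambda/2|$, and let $\delta$ be the minimum. This $D$ is unique. Indeed,
\[ \nu(d)=a+\lambda^2/4-(z(d)-\lambda/2)^2\qquad(d=k,k+1), \]
and $r^{2k+2}(\nu(k)-\nu(k+1))$ is an integer congruent to $k+1$ modulo $r$, where $k+1<r$.

Put $b=\lambda^2/4-\delta^2>0$. For a list $(d_i)$ with $W=\sum_iw(d_i)$, the definition of slack becomes
\begin{equation}\label{slack}
\Lambda=\sum_i\frac{a-F_\lambda(d_i)}{d_i}+\Big(W-\frac\lambda2\Big)^2-\delta^2 .
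\end{equation}
In case (A) this is non-negative, and it vanishes exactly when all entries equal $D$ and $W=Dw(D)$. This proves the lemma in that case. From now on we assume (B).

\emph{Rounding.} Let $i_0$ be the least integer with $q^{i_0}\le1/2$, and let $d_1=k+1+i_0$. Define $\bar w(d)$ to be $w(k)$ for $d\le k$, to be $w(k+1)$ for $k<d\le d_1$, and to be $0$ for $d>d_1$. We show below that
\begin{equation}\label{round}
a-F_\lambda(d)>2\delta\,d\,|w(d)-\bar w(d)|\qquad\text{for all }d\notin\{k,k+1\}.
\end{equation}
Assume this, and let $\bar W=\sum_i\bar w(d_i)$. If at most $k$ summands are non-zero, then $\bar W\le z(k)$. Otherwise $\bar W\ge z(k+1)$. Either way $|\bar W-\lambda/2|\ge\delta$, and hence
\[ (W-\lambda/2)^2-\delta^2\ge2\delta\big(|W-\lambda/2|-\delta\big)\ge-2\delta|W-\bar W|. \]
By \eqref{slack} and \eqref{round}, $\Lambda>0$ whenever some entry lies outside $\{k,k+1\}$. If there is no such entry, then $W=\bar W$, so $\Lambda\ge0$, with equality exactly when $W=z(D)$. This happens only for $D$ copies of $D$. It remains to prove \eqref{round}.

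\emph{Preliminary estimates.} We have $R\ge6$ and $\tau^k>1/2$. By \eqref{zmax}, $\lambda<4/5$, so $0.51\lambda/R<0.068$. Lemma~\ref{basic} gives
\begin{equation}\label{gap}
2\delta\le z(k+1)-z(k)\le w(k)\big((k+1)q-k\big)\le q^{k+1}(R-k)/R^2 .
\end{equation}
Moreover $k\ge2$. Otherwise $u(2)-u(1)=q^2(R-2)/R^2$ and \eqref{gap} would give
\[ \lambda=\frac{u(2)-u(1)}{z(2)-z(1)}\ge\frac{R-2}{R-1}\ge\frac45 . \]
Finally, $\ln\tau/\ln q\le R/(R-1)\le6/5$, so $\tau\ge q^{6/5}$. Recall that $G(k)=G(k+1)=0$.

\emph{The case $d=k-i$ with $i\ge1$.} By \eqref{convex} and convexity, $G(d)\ge iG(k-1)\ge0.43\,i/R^2$. On the other hand, $w(d)-w(k)\le w(d)(1-\tau^i)\le q^di/R^2$, and $2\delta d\le(R-k)k/R^2\le1/4$. This proves \eqref{round}.

\emph{The case $d=k+1+i$ with $1\le i\le i_0$.} For $1\le j\le i$ we have $q^{j-1}>1/2$, so $\tau^{k+j-1}>2^{-11/5}>0.217$. The right side of \eqref{convex} at $l=k+j$ is thus at least $0.68\,\tau^{k+j-1}/R^2$. Summing twice and using Chebyshev's sum inequality, we get
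\[ G(d)\ge\frac{0.68\,\tau^k}{R^2}\sum_{j=1}^i(i+1-j)\tau^{j-1}\ge0.34\,(i+1)\,\frac{\tau^k(1-\tau^i)}R . \]
Also $w(k+1)-w(d)\le q^{k+1}(1-\tau^i)/R$. By \eqref{gap}, it suffices to check that
\begin{equation}\label{last}
0.34\,(i+1)q^{i-1}>\Big(\frac q\tau\Big)^k\,\frac{(R-k)(k+1+i)}{R^2}.
\end{equation}
Since $k\ge2$, we have $k+1+i\le(k+2)(i+3)/4$. Furthermore, $(R-k)(k+2)\le(R+2)^2/4\le4R^2/9$ and $(q/\tau)^k\le\tau^{-k/6}<2^{1/6}<9/8$. So the right side of \eqref{last} is less than $(i+3)/8$.

For the left side, we have $(i+1)q^{i-1}\ge\frac38(i+3)$. This follows from $q\ge6/7$ when $i\le4$, and from $q^{i-1}>1/2$ when $i\ge5$. As $3\cdot0.34>1$, inequality \eqref{last} holds.

\emph{The case $d>d_1$.} We have $w(d_1)\le w(k+1)/2$. So the previous case gives $a-F_\lambda(d_1)>2\delta z(d_1)$, that is, $F_{\lambda+2\delta}(d_1)<a$. Since $d_1\ge d_0$, \eqref{tail} yields $F_{\lambda+2\delta}(d)<a$ for all $d>d_1$. This is \eqref{round}.
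\end{proof}

\begin{proof}[Proof of Theorem~\ref{square}]
Take $a$, $b$ and $D$ from Lemma~\ref{key}. The list of $d$ copies of $d$ has slack $a+b-\nu(d)$. Hence $a+b=\nu(D)$, and $\nu(d)<\nu(D)$ for $d\ne D$. Lemma~\ref{stability}(i) gives $\Var(X_\Hy)\le\nu(D)n$ on $\Dc_{n,n,r}$, and Theorem~\ref{massey} gives the upper bound on the entropy.

For the lower bound, let $M=\lfloor(n-r)/D\rfloor$. Choose disjoint vertex sets $A,P_1,\dots,P_M$ with $|A|=r$ and $|P_i|=D$, and a subset $B\subset A$ of size $r-D$. Take $D$ copies of each edge $B\cup P_i$, and $n-MD$ copies of $A$.

The variables $Z_{P_i}$ are independent and identically distributed, and they take the values $D-1$ and $D$ with positive probability. By \eqref{cov}, each has variance $D\nu(D)$. They are jointly independent of $Z_{A\setminus B}$. For large $n$ the vertices of $B$ are huge, and all remaining vertices are isolated. Adding an independent variable does not decrease entropy, so \eqref{ent1} shows that this hypergraph has entropy at least
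\[ \tfrac12\log\big(2\pi e\,MD\nu(D)\big)-O(1/n)=\tfrac12\log\big(2\pi e\,\nu(D)n\big)-O(1/n). \]

By Theorem~\ref{massey}, every maximizer therefore has variance at least $\nu(D)n-O(1)$. Lemma~\ref{stability}(ii) applies, and by Lemma~\ref{key} the tight petals are the $(D,D)$-petals.
\end{proof}

\section{A conjecture}\label{sec:conj}

A $(j,d)$-petal uses $d/j$ edges per vertex and produces variance $f(d)-(j-1)g(d)$ per vertex. Petals of different shapes can be mixed in any proportion. Let $c_r$ be the least non-decreasing concave function on $[1/r,\infty)$ such that
\[ c_r(d/j)\ge f(d)-(j-1)g(d)\qquad\text{for all }d\ge1\text{ and }1\le j\le r . \]
We expect mixtures of petals to be asymptotically optimal at every density $m/n\ge1$.

\begin{conjecture}
Fix $r\ge5$ and $\alpha\ge1$. If $n\to\infty$ and $m/n\to\alpha$ with $m\ge n$, then
\[ \max_{\Hy\in\Dc_{n,m,r}}H(X_\Hy)=\tfrac12\log\big(2\pi e\,c_r(\alpha)\,n\big)+o(1). \]
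\end{conjecture}

Theorems~\ref{exact} and~\ref{square} confirm this formula when $m\ge(d_*-1)n$ and when $m=n$.

\end{document}
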